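# Constraint Tree Exploration by Counting: A Short Proof of the TRACE Coverage Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that receives verbal criticism can use it to test guesses about a user's hidden requirements. Li, Jiang, and Li (2026) introduced an algorithm of this kind, TRACE, and proved two coverage theorems for it. With $K$ requirements among $H$ candidates, TRACE needs $\widetilde{\mathcal O}(H)$ tests if feedback can only refute a guess. It needs $\widetilde{\mathcal O}(K/p_{\rm ext})$ tests if, under further conditions, a refutation names a missing requirement with probability at least $p_{\rm ext}$. We give a simpler proof of both theorems, with the original hypotheses and parameters. We drive the algorithm by two i.i.d. lists drawn in advance, after which its analysis is a deterministic count. The only tail estimates needed are a union bound and Markov's inequality applied to independent coin flips. The argument also lowers the constant in the identification theorem from $64$ to $3$.

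## 1 Introduction

Suppose an assistant guesses that a diner wants Italian food and suggests restaurants accordingly. The reply "not Italian" refutes the guess. The reply "not Italian, I wanted Thai" also supplies the next guess. Replies of the second kind should spare the assistant a search through all cuisines.

Li, Jiang, and Li (2026), henceforth LJL, make this precise with the algorithm TRACE, which tests a candidate constraint repeatedly before adopting it. Their main results, Theorems 2 and 3 of their paper, treat the two kinds of reply. Since each test depends on the earlier ones, their proofs track conditional probabilities along the run. The first proof is a recursion for the probability that the run is still safe and a given constraint is still missing. The second uses a potential that counts discovered and committed constraints. It shows that an extracted constraint is new with sufficient conditional probability, extends the progress indicators past several stopping events, and derives a Chernoff bound for these dependent indicators. We know of no other proofs. We ask:

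> *Can the adaptivity of TRACE be removed once, so that both theorems follow by counting?*

It can. We draw in advance a list of uniform candidates, together with one uniform number per test that decides how the test ends. Unless one of these numbers is very small, TRACE never adopts a harmful constraint. Two observations then finish the proof. Under blind proposal, a requirement that is never adopted is absent from the beginning of the candidate list. Under identification, a rejection that names a constraint is followed by a test that passes, so in a failed run all but at most $2K-1$ tests are rejections that name nothing.

This note makes three contributions. *First,* it represents a run of TRACE by independent variables (Lemma 1). *Second,* it deduces both coverage theorems from that representation by short counting arguments, without using any lemma of LJL. *Third,* it shows that $3p_{\rm ext}^{-1}(K+\log(1/\delta))$ tests suffice under identification, where LJL use $64p_{\rm ext}^{-1}(K+\log(4/\delta))$.

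## 2 Problem Formulation and Constraint Tree

The model in this section and the algorithm in the next are due to LJL.

### 2.1 Actions, constraints, and feedback

**Latent constraints.** Let $\mathcal X$ be a finite set of actions with an unobserved utility $U:\mathcal X\to[0,1]$, whose maximum is $U^*$. Let $\mathcal H$ be a set of $H$ candidate constraints. Each $c\in\mathcal H$ has a region $\mathrm{Region}(c)\subseteq\mathcal X$. For $C\subseteq\mathcal H$, put $\mathrm{Region}(C)=\bigcap_{c\in C}\mathrm{Region}(c)$, which is $\mathcal X$ when $C$ is empty.

There is an unknown set $C^*\subseteq\mathcal H$ of $K$ *true* constraints, and every maximizer of $U$ lies in $\mathrm{Region}(C^*)$. We take $K\ge1$, since for $K=0$ the goal below holds automatically.

**Rounds and oracles.** Each $D\subseteq\mathcal H$ with nonempty region has a distribution $Q_D$ supported on that region. A *round at $D$* draws an action $x\sim Q_D$ and then feedback $f\sim P_x$, using fresh randomness. The learner sees a bit $\mathrm{Viol}(f;D)$, where $1$ signals a *violation*. It also sees $\mathrm{Extract}(f)$, which is a constraint or the null symbol $\emptyset$.

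### 2.2 Constraint tree

**Nodes and gaps.** We label nodes by constraint sets. The root is the empty set, and the children of $C$ are the sets $C\cup\{c\}$ with $c\notin C$. A set $C$ with nonempty region has *gap*
$$\Delta(C)=U^*-\max_{x\in\mathrm{Region}(C)}U(x).$$
It is *viable* if $\Delta(C)=0$, that is, if its region contains a maximizer of $U$.

**Coverage.** The goal is to finish at a set $C$ with $\emptyset\ne\mathrm{Region}(C)\subseteq\mathrm{Region}(C^*)$. We write $\mathrm{Spread}(C^*)=U^*-\min_{x\in\mathrm{Region}(C^*)}U(x)$ for the largest loss of an action that meets all true constraints.

## 3 The Test-and-Refine Algorithm

TRACE keeps a committed set $C$, a set $R$ of candidates excluded at the current node, and a set $W$ of extracted constraints. The *available* candidates are $A=\mathcal H\setminus(C\cup R)$.

**Algorithm 1** (TRACE, with at most $N$ tests of length $m$).

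1. Start with $C$, $R$, and $W$ empty.
2. While fewer than $N$ tests have been run and $A\neq\emptyset$:
   - *Propose.* Draw $c$ uniformly from $W\cap A$ if this set is nonempty. Otherwise draw $c$ uniformly from $A$ (a *blind* proposal). Put $D=C\cup\{c\}$.
   - *Screen.* If $\mathrm{Region}(D)=\emptyset$, add $c$ to $R$ and go to the next iteration. This does not count as a test.
   - *Test.* Play rounds at $D$ until a violation occurs or $m$ rounds have been played. In every round, including the last, add $\mathrm{Extract}(f)$ to $W$ unless it is null.
   - *Update.* If no violation occurred, commit $c$ by setting $C\leftarrow D$ and $R\leftarrow\emptyset$. Otherwise add $c$ to $R$.
3. Return $\hat x\sim Q_C$.

**Variants.** TRACE-I is Algorithm 1 as written. In TRACE-F the extractor is always null, so every proposal is blind.

**Budget.** The loop terminates because each untested proposal shrinks $A$. It uses at most $T=Nm$ rounds. LJL write $N_{\max}$ and $m_{\rm exp}$ for $N$ and $m$, and they also stop after $T$ rounds. Their theorems take $T=Nm$, so this extra rule has no effect and we omit it.

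## 4 Theoretical Analysis

We state the hypotheses, the representation, and the two theorems here. Appendix B contains the complete proofs.

### 4.1 Analysis model and guarantee

Fix $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. Let $q_D$ be the probability that a round at $D$ gives a violation.

**Assumption 1** (Refutation). There are constants $c_{\rm fal},\beta>0$ such that $q_D=0$ when $\Delta(D)=0$, and $q_D\ge\min\{1,c_{\rm fal}\Delta(D)^\beta\}$ when $\Delta(D)>0$.

**Assumption 2** (Separation). Every child of a viable set has empty region, is viable, or has gap greater than $\varepsilon$.

**Assumption 3** (Identification). There is $p=p_{\rm ext}\in(0,1]$ for which the following hold.

- **(a)** In a round at any $D$, given a violation, $\mathrm{Extract}(f)$ is non-null with probability at least $p$.
- **(b)** An extracted constraint is always true, and the action of that round lies outside its region.
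- **(c)** Every $c\in\mathcal H\setminus C^*$ with nonempty region has $\Delta(\{c\})>\varepsilon$.

Assumptions 1 and 3(a)–(b) together form Assumption 3 of LJL. Assumptions 2 and 3(c) are their Assumptions 7 and 8. Their conditions on the generator and the proposer are built into Sections 2 and 3.

**Coverage guarantee.** An algorithm has the *$(\varepsilon,\delta)$-coverage guarantee* if it achieves coverage with probability at least $1-\delta$. Throughout, we write
$$\gamma=c_{\rm fal}\varepsilon^\beta,\qquad \eta=e^{-\gamma m}.$$
The guarantees use the test length of LJL,
$$m=\left\lceil\frac{\log(2N/\delta)}{\gamma}\right\rceil,\qquad\text{for which}\qquad N\eta\le\frac\delta2.\tag{1}$$

### 4.2 Falsification- and identification-setting guarantees

**Drawing the randomness first.** A test *passes* if it sees no violation. Otherwise it is a *named rejection* or a *silent rejection*, according as the extractor returns a constraint or $\emptyset$ in the violating round.

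**Lemma 1** (Two lists). *Suppose Assumption 1 holds. Let $c_1,c_2,\dots$ be uniform on $\mathcal H$ and let $\xi_1,\dots,\xi_N$ be uniform on $(0,1]$, all independent. A run of TRACE can be constructed together with these variables so that, almost surely:*

1. *each blind proposal is made by reading on in $c_1,c_2,\dots$ until an available entry appears, and proposing that entry;*
2. *if test $n$ passes a set of gap greater than $\varepsilon$, then $\xi_n\le\eta$;*
3. *under Assumption 3(a), if test $n$ is a silent rejection, then $\xi_n>p$.*

**Theorem 2** (Coverage in the falsification setting). *Suppose Assumptions 1 and 2 hold. For all $N,m\ge1$, TRACE-F finishes at a viable set $C\supseteq C^*$, except with probability at most*
$$N\eta+Ke^{-N/H}.\tag{2}$$
*In particular, it has the $(\varepsilon,\delta)$-coverage guarantee for $N=\lceil H\log(2K/\delta)\rceil$ and $m$ as in (1).*

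The first term in (2) bounds the chance that some $\xi_n$ is at most $\eta$. The second bounds the chance that $c_1,\dots,c_N$ omit a true constraint.

**Theorem 3** (Coverage in the identification setting). *Suppose Assumptions 1 and 3 hold. For all $N,m\ge1$, TRACE-I finishes at $C=C^*$, except with probability at most*
$$N\eta+2^{2K-1}e^{-pN/2}.\tag{3}$$
*In particular, it has the $(\varepsilon,\delta)$-coverage guarantee for every integer $N\ge\frac3p\left(K+\log\frac1\delta\right)$ and $m$ as in (1). This includes the choice $N=\lceil\frac{64}p(K+\log\frac4\delta)\rceil$ of LJL.*

The second term in (3) bounds the chance that fewer than $2K$ of the $\xi_n$ are at most $p$. The two budgets are $T=\widetilde{\mathcal O}(H/\gamma)$ and $T=\widetilde{\mathcal O}(K/(p\gamma))$. Appendix B.4 gives their logarithmic factors and the resulting regret bound.

## References

D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75:87–106, 1987.

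H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23:493–507, 1952.

D. E. Knuth. *Stable Marriage and Its Relation to Other Combinatorial Problems*. CRM Proceedings and Lecture Notes 10, American Mathematical Society, 1997.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

S. Li, D. R. Jiang, and J. Li. Constraint tree exploration for learning from language feedback. arXiv:2610.09107, 2026.

T. Lindvall. *Lectures on the Coupling Method*. Wiley, 1992.

D. Misra, A. Pacchiano, and R. E. Schapire. Provable interactive learning with hindsight instruction feedback. arXiv:2404.09123, 2024.

L. B. Wilson. An analysis of the stable marriage assignment algorithm. *BIT*, 12:569–575, 1972.

W. Xu et al. Formalizing learning from language feedback with provable guarantees. arXiv:2506.10341, 2025.

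## A Related Work

**Learning from language feedback.** The closest work is LJL, to whom the model, the algorithm, and both coverage theorems belong. We keep three of their elementary observations and prove them again: a set with large gap rarely survives $m$ rounds, these errors can be summed over $N$ tests, and adding a true constraint preserves viability. The bound (2) occurs in their proof, and $2K$ is also the cap on their potential. What differs here is the reduction to independent variables and the pairing of each named rejection with the next test. The smaller constant is a by-product, and we do not claim that it is beyond their method. Misra et al. (2024) and Xu et al. (2025) prove regret bounds in other models of language feedback.

**Couplings and sampled tests.** Our tools are classical. Drawing proposals with replacement and skipping the unavailable ones is the device that reduces the random stable marriage algorithm to coupon collecting (Wilson, 1972; Knuth, 1997, Lecture 3). Fixing the randomness before an adaptive learner starts is standard for bandits (Lattimore and Szepesvári, 2020, Chapter 4). Deciding an outcome by the position of one uniform number is the usual quantile coupling (Lindvall, 1992). Our one-line binomial estimate is the method of Chernoff (1952) with a fixed base. Accepting a hypothesis after it survives fresh samples, with a union bound over the hypotheses tried, appears in Angluin (1987).

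## B Complete Theoretical Analysis

We ignore events of probability zero throughout.

### B.1 Basic lemmas

**Proof of Lemma 1.** Let $a_D$ be the probability that a test of $D$ passes, and let $s_D$ be the probability that it is a silent rejection. The rounds of a test are i.i.d. If $\Delta(D)>\varepsilon$, then $q_D\ge\min\{1,\gamma\}$, so
$$a_D=(1-q_D)^m\le\eta.\tag{4}$$
Under Assumption 3(a), summing over the round of the first violation gives
$$s_D\le\sum_{j=1}^m(1-q_D)^{j-1}q_D(1-p)\le1-p.\tag{5}$$

Now construct the run. Make blind proposals as in part 1. When test $n$ is to be run on a set $D$, declare its outcome to be
$$\text{a pass if }\xi_n\le a_D,\qquad\text{a silent rejection if }\xi_n>1-s_D,\qquad\text{a named rejection otherwise.}$$
These cases are disjoint because $a_D+s_D\le1$. Then draw the rounds of the test from their law given that outcome. This draw, and all other choices, use fresh randomness.

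At each step, the unused entries of both lists are still independent, uniform, and independent of the run so far. Hence each blind proposal is uniform on $A$ and each test has the correct law, so the construction is a run of TRACE. Parts 2 and 3 follow from (4) and (5). ∎

We use this construction from now on. Let $S$ be the event that $\xi_n>\eta$ for all $n\le N$. Then $\Pr(S^c)\le N\eta$.

**Lemma 4** (True constraints are never excluded). *Suppose Assumptions 1 and 2 hold and $S$ occurs. Then $C$ is always viable, and every proposed true constraint is committed. Consequently, every uncommitted true constraint is available, and a run that finishes with $C\not\supseteq C^*$ has made $N$ tests.*

**Proof.** The root is viable. A nonviable child of a viable set has empty region or gap greater than $\varepsilon$. In the first case it is screened out, and in the second it is rejected by Lemma 1(2). So $C$ stays viable.

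If $c$ is true, a maximizer in $\mathrm{Region}(C)$ also satisfies $c$. Thus $C\cup\{c\}$ is viable, and it passes its test by Assumption 1. Hence no true constraint enters $R$. While one is uncommitted, it lies in $A$, so the loop can stop only after $N$ tests. ∎

### B.2 Falsification setting

**Proof of Theorem 2.** On $S$ the final set is viable. Suppose that $S$ occurs and that a true constraint $c$ is missing at the end. By Lemma 4, $c$ was always available and was never proposed. So no list entry that was read equals $c$. The run made $N$ tests, and therefore read at least $N$ entries. Thus $c\notin\{c_1,\dots,c_N\}$. The failure probability is therefore at most
$$\Pr(S^c)+\sum_{c\in C^*}\Pr\big(c\notin\{c_1,\dots,c_N\}\big)\le N\eta+K(1-1/H)^N,$$
which gives (2). For the stated $N$ and $m$, each term of (2) is at most $\delta/2$. A viable set containing $C^*$ achieves coverage. ∎

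### B.3 Identification setting

**Proof of Theorem 3.** Every subset of $C^*$ is viable. Every other set with nonempty region has gap greater than $\varepsilon$ by Assumption 3(c), since shrinking a region cannot decrease its gap. So Assumption 2 holds, and the viable sets are exactly the subsets of $C^*$.

Suppose that $S$ occurs and that the run finishes with $C\ne C^*$. By Lemma 4, we have $C\subsetneq C^*$ and the run made $N$ tests. At most $K-1$ of them passed.

By Assumption 3(b), a named rejection puts in $W$ a true constraint that is violated by an action in $\mathrm{Region}(C)$. This constraint is not in $C$, so it is available by Lemma 4. Unless this was test $N$, the next proposal therefore comes from $W\cap A$. Since $W\subseteq C^*$, *the next test passes*.

It follows that there are at most $K$ named rejections. So at most $2K-1$ tests are not silent rejections, and Lemma 1(3) gives
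$$B:=\#\{n\le N:\xi_n\le p\}\le2K-1.$$

We have shown that failure is contained in $S^c\cup\{B\le2K-1\}$. The variable $B$ is binomial with parameters $N$ and $p$. By Markov's inequality,
$$\Pr(B\le2K-1)\le2^{2K-1}\,\mathbb E\big[2^{-B}\big]=2^{2K-1}(1-p/2)^N,$$
which gives (3). If $N\ge\frac3p(K+\log\frac1\delta)$, the second term of (3) is at most $\frac\delta2(4e^{-3/2})^K\le\frac\delta2$. The first term is at most $\delta/2$ by (1). ∎

### B.4 Budgets and regret

For the order of the budget, normalize $c_{\rm fal}\le1$, as LJL do. Decreasing $c_{\rm fal}$ preserves Assumption 1. Then $\gamma\le1$, and since $\lceil y\rceil\le2y$ for $y\ge1/2$, the choice (1) gives $T=Nm\le2N\log(2N/\delta)/\gamma$.

Put $L_F=\log(2K/\delta)$ and $L_I=K+\log(4/\delta)$. Substituting $N=\lceil HL_F\rceil$ and $N=\lceil64L_I/p\rceil$ gives, respectively,
$$T=\mathcal O\!\left(\frac{HL_F\log(4HL_F/\delta)}{c_{\rm fal}\varepsilon^\beta}\right)\qquad\text{and}\qquad T=\mathcal O\!\left(\frac{L_I\log\big(4L_I/(p_{\rm ext}\delta)\big)}{p_{\rm ext}\,c_{\rm fal}\varepsilon^\beta}\right).$$
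These are the budgets in the full versions of the two theorems of LJL.

Under coverage, the output $\hat x\sim Q_C$ lies in $\mathrm{Region}(C^*)$, so $U(\hat x)\ge U^*-\mathrm{Spread}(C^*)$. Otherwise its loss is at most $1$. In both settings, therefore,
$$\mathbb E\big[U^*-U(\hat x)\big]\le\mathrm{Spread}(C^*)+\delta.$$
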